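# A note on a monotone coupling for sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Mathis [2026] that the Symmetric Polynomial (SymPol) inequality holds for the sequential e-variables of a sample drawn without replacement. The normalized symmetric polynomial of degree $k$ is the likelihood ratio of a sampling scheme in which $k$ of the draws are size-biased. We couple all these schemes monotonically by sweeping a line through random points in the plane. The theorem then follows because the probabilities of disjoint events sum to at most one. We also give a short proof that the naïve SymPol interval is valid in this model.

## 1 Introduction

Wang and Zhao [10] and Gaffke [2] conjectured that a gambler who chooses a constant bet after seeing independent data still has wealth obeying Markov's bound. Ming et al. [5] proved this through the normalized elementary symmetric polynomials

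$$B_k(e_1,\dots,e_n)=\binom nk^{-1}\sum_{I\subset[n],\,|I|=k}\ \prod_{i\in I}e_i,\qquad B_0=1 .$$

As they observed, expanding the product gives, for every $\lambda\in[0,1]$,

$$\prod_{i=1}^n(1-\lambda+\lambda e_i)=\sum_{k=0}^n\binom nk\lambda^k(1-\lambda)^{n-k}B_k(e)\leqslant\max_{0\leqslant k\leqslant n}B_k(e). \tag{1}$$

The conjecture is therefore a consequence of their SymPol inequality, which we quote only for context.

**Theorem 1.1** (SymPol inequality [5, Theorem 3.3])**.** *If $E_1,\dots,E_n$ are independent, nonnegative, and have means at most one, then $\mathsf P(\max_k B_k(E_1,\dots,E_n)\geqslant1/\alpha)\leqslant\alpha$ for all $\alpha\in(0,1)$.*

Mathis [4] extended this inequality to sampling without replacement. The main result there, in which each observation is divided by the mean of the values not yet drawn, has a much longer proof than the independent case. This note addresses one question. *Is there a direct probabilistic reason why the inequality holds?* Our answer is the following construction.

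**Theorem 1.2** (Monotone coupling; *informal*)**.** *A finite population of positive numbers has random orderings $\pi_0,\dots,\pi_n$, defined on one probability space, with two properties. First, the law of $\pi_k$ has density $B_k$ with respect to a uniform ordering. Second, whenever $\pi_k$ and $\pi_{k+1}$ disagree about a pair of items, $\pi_{k+1}$ puts the larger item first.*

Moving a larger item ahead of its neighbor can only increase the symmetric polynomials. So the first degree at which they reach $1/\alpha$, evaluated at $\pi_k$, is nonincreasing in $k$. It can equal $k$ at most once, and this gives the inequality.

Section 2 fixes notation and reviews earlier arguments. Section 3 states the results of [4]. Section 4 proves the main one, and Section 5 treats the naïve interval. No proof below relies on a result from [4] or [5].

## 2 Sampling without replacement

Let $x_1,\dots,x_N\geqslant0$ be fixed numbers with mean $m$, and fix $1\leqslant n\leqslant N$ and $\alpha\in(0,1)$. We do not need an upper bound on the population. Let $\pi$ be uniform on the set $\Sigma_N$ of orderings of $[N]$, and put $X_i=x_{\pi(i)}$. The sample is $X_1,\dots,X_n$. For $i\in[N]$, write

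$$r_i=N-i+1,\qquad T_i=\sum_{j=i}^N X_j=Nm-\sum_{j<i}X_j,\qquad m_i=\frac{T_i}{r_i}$$

for the number, total and mean of the values available at draw $i$. The sequential e-variables of Waudby-Smith and Ramdas [11] and the naïve e-variables are, respectively,

$$E_i=X_i/m_i\qquad\text{and}\qquad\widetilde E_i=X_i/m,$$

where $0/0=1$, as in [4]. We abbreviate $B_k=B_k(E_1,\dots,E_n)$ and $\widetilde B_k=B_k(\widetilde E_1,\dots,\widetilde E_n)$. All of these are functions of the ordering, and we write, for example, $B_k(\sigma)$ for the value at $\sigma\in\Sigma_N$.

### 2.1 Existing proofs and couplings

Ming et al. [5] treat the degree $k$ as time. They show that the symmetric polynomials form a demi-supermartingale and stop it when it first reaches $1/\alpha$. We use the same first-passage degree.

The only earlier proof of Theorem 3.1 below that we know of is in [4, Section 4], and it follows the same plan in ten lemmas. It expands $B_{k+1}-B_k$ into signed sums over permutations. It finds the sign of each sum by a backward induction, which carries an auxiliary weight and has two cases, each with its own algebraic identity. A maximal inequality for demi-supermartingales completes that proof.

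We keep one ingredient from [4], namely the partial order on $\Sigma_N$ and the fact that $B_k$ increases along it [4, Lemma 4.5]. We reprove this fact as Lemma 4.3. The coupling replaces everything else.

The tools behind the coupling are classical. Reading a product of conditional mean-one factors as a likelihood ratio is standard. So is generating a size-biased ordering from exponential variables; see Gordon [3] and Pitman and Tran [6]. Keeping exponential thresholds fixed while the rates change is the device of Sellke's construction for epidemics [8]. Ben-Hamou et al. [1] and Rodríguez [7] use other couplings to compare sampling without replacement with independent sampling. What we believe to be new is the monotonicity in Lemma 4.2 and its use to prove the SymPol inequality.

## 3 SymPol and Gaffke without replacement

The three statements in this section are due to Mathis. We keep their numbering from [4], where Theorem 1.2 summarizes them.

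### 3.1 The SymPol-WoR inequality

**Theorem 3.1** (Mathis [4])**.** *In the setting of Section 2,*

$$\mathsf P\left(\sup_{\lambda\in[0,1]}\prod_{i=1}^n(1-\lambda+\lambda E_i)\geqslant1/\alpha\right)\leqslant\mathsf P\left(\max_{0\leqslant k\leqslant n}B_k\geqslant1/\alpha\right)\leqslant\alpha .$$

The first inequality comes from the pointwise bound (1). We prove the second in Section 4.

### 3.2 The naïve SymPol inequality

**Proposition 3.1** (Mathis [4])**.** *In the setting of Section 2,*

$$\mathsf P\left(\sup_{\lambda\in[0,1]}\prod_{i=1}^n(1-\lambda+\lambda\widetilde E_i)\geqslant1/\alpha\right)\leqslant\mathsf P\left(\max_{0\leqslant k\leqslant n}\widetilde B_k\geqslant1/\alpha\right)\leqslant\alpha .$$

Again (1) gives the first inequality. We prove the second in Section 5.

### 3.3 Failure of naïve Gaffke

Gaffke's statistic is $K_n(e)=\mathsf P(\sum_{i=1}^n e_iD_i\leqslant1)$, where $(D_0,\dots,D_n)\sim\mathrm{Dirichlet}(1,\dots,1)$. Vlassis and Thomas [9] showed that it is a p-value for independent e-variables.

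**Theorem 3.2** (Mathis [4])**.** *For some population in $[0,1]$, some $n$ and some $\alpha$, we have $\mathsf P(K_n(\widetilde E_1,\dots,\widetilde E_n)\leqslant\alpha)>\alpha$.*

*Proof of Theorem 3.2.* We check the example from [4], which has population $(0,0,1)$ and $n=2$. With probability $2/3$ the sample contains the $1$, and then $\{\widetilde E_1,\widetilde E_2\}=\{0,3\}$. Since $D_1\sim\mathrm{Beta}(1,2)$, on this event $K_2=\mathsf P(D_1\leqslant1/3)=5/9$. Take $\alpha=5/9<2/3$. $\square$

## 4 Proof of the SymPol-WoR inequality

**Step 0: Positive populations and an order on $\Sigma_N$.** We may assume that every $x_v$ is positive. Indeed, adding $\varepsilon>0$ to each value turns $E_i$ into $(X_i+\varepsilon)/(m_i+\varepsilon)$, which tends to $E_i$ as $\varepsilon\downarrow0$. Let $\beta\in(\alpha,1)$. For small $\varepsilon$, each of the finitely many orderings with $\max_kB_k\geqslant1/\alpha$ has $\max_kB_k\geqslant1/\beta$ after the perturbation. The positive case bounds their total probability by $\beta$, and we let $\beta\downarrow\alpha$.

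For $\sigma,\sigma'\in\Sigma_N$, write $\sigma\preceq\sigma'$ if $x_u\leqslant x_v$ whenever $u$ precedes $v$ in $\sigma$ but follows $v$ in $\sigma'$. Lemma 4.3 below shows that each $B_k$ is nondecreasing along $\preceq$.

**Step 1: Sampling with a moving line.** Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables, and represent item $v$ by the point $(x_v,\xi_v)$ in the plane. Given $I\subset[n]$, start a line on the horizontal axis and move it upward in $N$ steps. At step $i$:

- if $i\notin I$, increase its *intercept* until it meets a new point;
- if $i\in I$, increase its *slope* until it meets a new point.

Let $\pi^I(i)$ be the item met at step $i$. The same points are used for every $I$.

**Lemma 4.1.** *Almost surely the points are met one at a time, and for every $\sigma\in\Sigma_N$,*

$$\mathsf P(\pi^I=\sigma)=\frac1{N!}\prod_{i\in I}E_i(\sigma).$$

*Proof of Lemma 4.1.* Suppose that independent standard exponentials are decreased at rates $w_v>0$ until one reaches zero. That one is almost surely unique, and it is $v$ with probability $w_v/\sum_uw_u$. By memorylessness, given its label and the time elapsed, the other remainders are again independent standard exponentials.

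Apply this at each step to the heights of the remaining points above the line. The rates are $w_v=1$ if $i\notin I$, and $w_v=x_v$ if $i\in I$. Given the earlier draws, draw $i$ is thus uniform in the first case and size-biased in the second. Hence

$$\mathsf P(\pi^I=\sigma)=\prod_{i\in[N]\setminus I}\frac1{r_i}\ \prod_{i\in I}\frac{x_{\sigma(i)}}{T_i(\sigma)}=\frac1{N!}\prod_{i\in I}E_i(\sigma).\qquad\square$$

**Step 2: More size-biased draws bring larger items forward.**

**Lemma 4.2.** *If $I\subset J\subset[n]$, then $\pi^I\preceq\pi^J$ almost surely.*

*Proof of Lemma 4.2.* Let $L_i(x)=a_i+b_ix$ and $L'_i(x)=a'_i+b'_ix$ be the lines for $I$ and $J$ after step $i$. All four coefficients are nondecreasing in $i$. We claim that

$$a'_i\leqslant a_i\qquad\text{and}\qquad b'_i\geqslant b_i. \tag{2}$$

This holds for $i=0$, so let $i\geqslant1$ and assume it for $i-1$. Each of $L_i$ and $L_i'$ has one point on it and exactly $i-1$ points strictly below it. Therefore neither line lies strictly above the other on all of $(0,\infty)$, and so each inequality in (2) implies the other. If $i\in I$, neither intercept moves at step $i$, and the first inequality persists. If $i\notin I$, then $b_i=b_{i-1}$, and the second persists. This proves (2).

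Now suppose that $u=\pi^I(i)$ precedes $v$ in $\pi^I$, while $v=\pi^J(j)$ precedes $u$ in $\pi^J$. Then $L_i$ passes through point $u$ and below point $v$, while $L'_j$ passes through $v$ and below $u$. The affine function $D=L'_j-L_i$ thus satisfies

$$D(x_u)<0<D(x_v).$$

If $j\geqslant i$, its slope $b'_j-b_i$ is nonnegative by (2). If $j<i$, then (2) gives $D(0)=a'_j-a_i\leqslant0<D(x_v)$, so its slope is positive. In both cases $x_u<x_v$. $\square$

**Step 3: Disjoint events.**

*Proof of Theorem 3.1.* List $[n]$ in a uniformly random order, independently of the points. Let $I_k$ consist of the first $k$ entries, and put $\pi_k=\pi^{I_k}$. Each $I_k$ is a uniform $k$-subset of $[n]$, and $I_k\subset I_{k+1}$. Lemmas 4.1 and 4.2 therefore give the precise form of Theorem 1.2:

$$\mathsf P(\pi_k=\sigma)=\frac{B_k(\sigma)}{N!},\qquad\pi_0\preceq\pi_1\preceq\dots\preceq\pi_n\quad\text{almost surely}. \tag{3}$$

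Let $\tau(\sigma)=\min\{k:B_k(\sigma)\geqslant1/\alpha\}$, with $\min\varnothing=\infty$. By Lemma 4.3,

$$\tau(\pi_0)\geqslant\tau(\pi_1)\geqslant\dots\geqslant\tau(\pi_n),$$

so $\tau(\pi_k)=k$ for at most one $k$. Consequently

$$1\geqslant\sum_{k=0}^n\mathsf P\big(\tau(\pi_k)=k\big)=\sum_{k=0}^n\ \sum_{\sigma:\,\tau(\sigma)=k}\frac{B_k(\sigma)}{N!}\geqslant\frac1\alpha\cdot\frac{\#\{\sigma:\tau(\sigma)<\infty\}}{N!}.$$

The last fraction is $\mathsf P(\max_kB_k\geqslant1/\alpha)$. $\square$

### 4.1 An auxiliary lemma

The next lemma, and the idea of checking a sum and a product, are from [4, Lemma 4.5].

**Lemma 4.3.** *If $\sigma\preceq\sigma'$, then $B_k(\sigma)\leqslant B_k(\sigma')$ for every $k$.*

*Proof of Lemma 4.3.* If $\sigma\neq\sigma'$, some two neighbors in $\sigma$ appear in the opposite order in $\sigma'$. Swapping them removes this disagreement and creates no other. It therefore suffices to treat one swap, which changes the values in positions $j,j+1$ from $(y,z)$ to $(z,y)$, where $y\leqslant z$.

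Write $r=r_j$ and $T=T_j$. The swap affects only $E_j$ and $E_{j+1}$, which change as follows:

$$\left(\frac{ry}{T},\ \frac{(r-1)z}{T-y}\right)\longrightarrow\left(\frac{rz}{T},\ \frac{(r-1)y}{T-z}\right).$$

Since $y\leqslant z$, neither $E_j$ nor $E_jE_{j+1}$ decreases. The sum $E_j+E_{j+1}$ changes by

$$(z-y)\left(\frac rT-\frac{(r-1)(T-y-z)}{(T-y)(T-z)}\right),$$

which is nonnegative because $(T-y)(T-z)\geqslant T(T-y-z)$.

If $j<n$, then $B_k=c_0+c_1(E_j+E_{j+1})+c_2E_jE_{j+1}$, where $c_0,c_1,c_2\geqslant0$ depend only on the other $E_i$. If $j=n$, the only argument of $B_k$ that changes is $E_j$. If $j>n$, no argument changes. In each case $B_k$ does not decrease. $\square$

## 5 Proof of the naïve SymPol inequality

We follow the stopping argument of [5]. The comparison of two items is the one behind [4, Lemma 5.4], but exchangeability lets us make it without sums over subsets.

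*Proof of Proposition 3.1.* If $m=0$, every $\widetilde B_k$ equals $1$ and there is nothing to prove. Otherwise rescale so that $m=1$ and $\widetilde E_i=X_i$. Let $\tau=\min\{k:\widetilde B_k\geqslant1/\alpha\}$ and fix $0\leqslant k<n$. The indicator $\mathbf 1\{\tau>k\}$ is a symmetric, coordinatewise nonincreasing function of $X_1,\dots,X_n$.

Put $F=X_1\cdots X_k\,\mathbf 1\{\tau>k\}$, and for $j\in[N]$ let $F_j$ be the value of $F$ after $X_{k+1}$ and $X_j$ are exchanged. Exchangeability and the identity $\sum_{j=1}^NX_j=N$ give

$$\begin{aligned}\mathbb E\big[(\widetilde B_{k+1}-\widetilde B_k)\mathbf 1\{\tau>k\}\big]&=\mathbb E[(X_{k+1}-1)F]=\frac1N\sum_{j=1}^N\mathbb E[(X_{k+1}-X_j)F]\\&=\frac1{2N}\sum_{j=1}^N\mathbb E\big[(X_{k+1}-X_j)(F-F_j)\big].\end{aligned}\tag{4}$$

Suppose that $X_{k+1}\geqslant X_j$. If $j\leqslant n$, the exchange preserves the indicator and cannot lower the product. If $j>n$, it preserves the product and cannot lower the indicator. Thus $F_j\geqslant F$. In the same way, $F_j\leqslant F$ when $X_{k+1}\leqslant X_j$. So (4) is nonpositive.

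Summing over $k$ gives $\mathbb E[\widetilde B_{\tau\wedge n}]\leqslant1$. Since $\widetilde B_{\tau\wedge n}\geqslant1/\alpha$ on $\{\tau\leqslant n\}$, Markov's inequality yields $\mathsf P(\tau\leqslant n)\leqslant\alpha$. $\square$

## 6 Discussion

The coupling explains why the SymPol-WoR interval is valid. Raising the degree by one turns a uniform draw into a size-biased draw. This can only move larger items ahead of smaller ones, and such moves can only increase the symmetric polynomials.

Although Section 4 does not use demi-supermartingales, it also recovers that property of $(B_k)$ [4, Lemma 4.3]. Let $G$ be coordinatewise nonincreasing and put $g(\sigma)=G(B_0(\sigma),\dots,B_k(\sigma))$. For a positive population, (3) and Lemma 4.3 give $\mathbb E[B_k]=1$ and

$$\mathbb E[(B_{k+1}-B_k)\,g(\pi)]=\mathbb E[g(\pi_{k+1})-g(\pi_k)]\leqslant0 .$$

The perturbation in Step 0 does not change $\preceq$. So Lemma 4.3 passes to populations with zeros by continuity, and then, with $g$ held fixed, so do these two conclusions.

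The argument depends on each $B_k$ being a likelihood ratio. It does not settle the question raised in [4] of whether $K_n(E_1,\dots,E_n)$ is a p-value.

## References

[1] Anna Ben-Hamou, Yuval Peres, and Justin Salez. Weighted sampling without replacement. *Brazilian Journal of Probability and Statistics*, 32(3):657–669, 2018.

[2] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14(4):451–467, 2005.

[3] Louis Gordon. Successive sampling in large finite populations. *The Annals of Statistics*, 11(2):702–706, 1983.

[4] Chase Mathis. A note on demi-supermartingales for sampling without replacement. Preprint, August 25, 2026.

[5] Jiahao Ming, Aaditya Ramdas, Yi Shen, Ruodu Wang, and Ian Waudby-Smith. Combining e-values using demi-supermartingales. *arXiv preprint arXiv:2603.10329*, 2026.

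[6] Jim Pitman and Ngoc M. Tran. Size-biased permutation of a finite sequence with independent and identically distributed terms. *arXiv preprint arXiv:1210.7856*, 2012.

[7] Carlos E. Rodríguez. Nonasymptotic confidence intervals for finite population means using spacings. *arXiv preprint arXiv:2612.27913*, 2026.

[8] Thomas Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability*, 20(2):390–394, 1983.

[9] Nikos Vlassis and Philip S. Thomas. An exact distribution-free test for means of nonnegative random variables. *arXiv preprint arXiv:2607.08415*, 2026.

[10] Weizhen Wang and Linda H. Zhao. Nonparametric tests for the mean of a non-negative population. *Journal of Statistical Planning and Inference*, 110(1–2):75–96, 2003.

[11] Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society Series B*, 86(1):1–27, 2024.
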